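\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp Length Bounds for Extrapolated Hard Thresholding with Dry Friction for Composite $\ell_0$ Penalized Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu, Wei and Bian proved that an extrapolated hard thresholding algorithm with dry friction coefficient $\epsilon>0$ has length $O(1/\epsilon)$ on composite $\ell_0$ penalized convex problems in $\R^n$. For the same algorithm, under a weaker condition on its parameters, we bound the length by $ND(\sqrt n+9\sqrt\chi)$, where $\chi$ is logarithmic in $1/\epsilon$. Here $N$ counts the successive sign patterns of the iterates and $D$ is their diameter. Both are bounded independently of $\epsilon$ for level bounded losses and for least squares. For a single sign pattern the estimate is sharp: the coefficient of $\sqrt n$ is exact, and the order $\sqrt n+\sqrt\chi$ is attained whenever $\chi$ is at most a fixed power of $n$. We complement it by a bound that is uniform over all $\epsilon\ge0$, show that a $2\epsilon$-local minimizer is reached in $O(1/\epsilon)$ iterations, and allow gradient errors that do not vanish. The Kurdyka--{\L}ojasiewicz inequality is not used.
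\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{prob}
\min_{x\in\Omega}\ F(x):=f(x)+P(x),\qquad P(x):=\lambda_1\|x_+\|_0+\lambda_2\|x_-\|_0,
\end{equation}
where $\|x_+\|_0$ and $\|x_-\|_0$ count the positive and the negative entries of $x$, $\lambda_1>0$ and $\lambda_2\ge0$. The loss $f:\R^n\to\R$ is convex, has an $L$-Lipschitz gradient with $L>0$, and is bounded below on the box $\Omega=\{x\in\R^n:l\le x\le u\}$. The bounds satisfy $-\infty\le l_i\le0\le u_i\le+\infty$ and $l_i<u_i$.

For $\lambda_1=\lambda_2$ this is the usual $\ell_0$ penalized model. Blumensath and Davies \cite{BD} applied iterative hard thresholding to its least squares version. Lu \cite{Lu} treated convex losses on boxes and showed that the support of the iterates changes finitely often. Finite length of the iterates of such methods is usually deduced from the Kurdyka--{\L}ojasiewicz (K{\L}) inequality \cite{ABS}, which can fail even for smooth convex functions on the plane \cite{BDLM}.

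Adly and Attouch \cite{AA20,AA22} obtained finite length without this inequality by adding dry friction to an inertial gradient method. Wu, Wei and Bian \cite{WWB} carried the idea over to problem \eqref{prob}. Their main result \cite[Theorems 4.1 and 4.2]{WWB} states that, for a friction coefficient $\epsilon>0$, the iterates of Algorithm \ref{alg} below converge to an $\epsilon$-local minimizer and satisfy
\begin{equation}\label{old}
\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le\frac{\Delta}{\epsilon},\qquad \Delta:=F(x^0)-\inf_\Omega F.
\end{equation}
The recent length estimate of Adly \cite{Adly} for implicit Hessian-driven damping has the same form, an initial energy divided by the friction coefficient. Since $\epsilon$ is also the accuracy of the limit, such bounds are weakest when an accurate solution is wanted.

A second approach uses convexity. Convex gradient curves are self-contracted, and bounded self-contracted curves have finite length \cite{MP,DDDL}. This extends to relaxed notions of self-contractedness \cite{DDD} and to proximal gradient sequences \cite{BoD}. Gupta, Balakrishnan and Ramdas \cite{GBR} bounded the length of gradient descent by $2^{O(n\log n)}$ times the initial distance to the solution set. They found the order $\sqrt n$ for separable functions, and the order $\min\{\sqrt n,\sqrt{\log\varkappa}\}$ for quadratics with condition number $\varkappa$. These results do not involve dry friction or hard thresholding, and for general convex functions their constants grow at least exponentially in $n$. This leaves the question of how the length in \eqref{old} really depends on $\epsilon$ and $n$.

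Our contributions are as follows. Let $s$ be the step size, $D$ the diameter of the sequence, and $N$ the number of its successive sign patterns. Lemmas \ref{lem:energy} and \ref{lem:bounded} bound $N$ and $D$ independently of $\epsilon$.
(i) We prove
\begin{equation}\label{new}
\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le ND\big(\sqrt n+9\sqrt\chi\big),\qquad \chi:=\ln\Big(\mathrm e+\frac{D}{s\epsilon}\Big).
\end{equation}
Thus a friction coefficient as small as $\mathrm e^{-n}D/s$ already gives the order $\sqrt n$ for every convex loss.
(ii) We show that, for $N=1$, the coefficient of $\sqrt n$ in \eqref{new} is exact, and that the whole bound has the optimal order when $\chi$ is at most a fixed power of $n$.
(iii) For still smaller friction we give a bound independent of $\epsilon$. It includes $\epsilon=0$, where \cite[Theorem 4.3]{WWB} gives subsequential convergence.
(iv) We show that a $2\epsilon$-local minimizer is reached in $O(1/\epsilon)$ iterations, whereas \eqref{old} yields $O(1/\epsilon^2)$, and we extend \eqref{new} to errors that do not tend to zero.

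The main observation is a cancellation. When an iterate is compared with a \emph{later} iterate, friction adds to the usual convexity estimate an error of $\epsilon$ times their $\ell_1$ distance. The energy dissipated by friction between the two iterates is $\epsilon$ times the $\ell_1$ length of the path joining them. It therefore absorbs the error, and the surplus controls how far that path is from an $\ell_1$ geodesic.

Section 2 collects standard facts, and Section 3 describes the local minimizers. Section 4 proves the upper bounds, Section 5 treats errors, and Section 6 proves the lower bounds.

\section{Notations and preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, $|A|$ for the volume of a set $A$, and $\mathcal N_C$ for the normal cone of a closed convex set $C$. For a differentiable function $\psi$, let $B_\psi(z,x)=\psi(z)-\psi(x)-\ip{\nabla\psi(x)}{z-x}$. If $\nabla\psi$ is $\rho$-Lipschitz, then $|B_\psi(z,x)|\le\frac\rho2\|z-x\|^2$. Expanding the definition gives the three-point identity \cite{CT}
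\begin{equation}\label{three}
\ip{\nabla\psi(x)-\nabla\psi(y)}{x-z}=B_\psi(z,x)-B_\psi(z,y)+B_\psi(x,y).
\end{equation}
We have $B_f\ge0$, and the cocoercivity of $\nabla f$ \cite{BC} can be written as
\begin{equation}\label{coco}
\big\|\nabla f(x)-\nabla f(y)-\tfrac L2(x-y)\big\|\le\tfrac L2\|x-y\|.
\end{equation}

\begin{lemma}[\cite{BC}]\label{lem:moreau}
(i) Let $\phi:\R^n\to\R$ be convex and $1$-Lipschitz, and let $\tau>0$. The envelope $\phi_\tau(x)=\min_y\{\phi(y)+\frac1{2\tau}\|x-y\|^2\}$ is convex with a $\frac1\tau$-Lipschitz gradient. Moreover, $\phi-\frac\tau2\le\phi_\tau\le\phi$ and $\nabla\phi_\tau(x)\in\partial\phi(x-\tau\nabla\phi_\tau(x))\subseteq\mathbb B$.

(ii) Let $\mathcal K$ be a closed convex cone and $\mathcal K^*=\{y:\ip yx\ge0\ \forall x\in\mathcal K\}$. Every vector is the difference of an element of $\mathcal K$ and an element of $\mathcal K^*$ orthogonal to it.
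\end{lemma}

\begin{lemma}[\cite{RS}]\label{lem:RS}
Every compact convex set $A\subset\R^n$ satisfies $|A-A|\le\binom{2n}n|A|\le4^n|A|$.
\end{lemma}

\section{Characteristics of local minimizers to problem \eqref{prob}}

Divide $\R$ into the \emph{classes} $(-\infty,0)$, $\{0\}$, $(0,\infty)$ if $\lambda_2>0$, and into $(-\infty,0]$, $(0,\infty)$ if $\lambda_2=0$. The \emph{cell} $C(x)$ of $x\in\Omega$ is the set of $y\in\Omega$ such that $y_i$ and $x_i$ lie in the same class for every $i$. There are finitely many cells, each is convex, and $P$ is constant on each.

\begin{definition}
For $\eta\ge0$, a point $x\in\Omega$ is an \emph{$\eta$-local minimizer} of \eqref{prob} if
\[
0\in\nabla f(x)+\mathcal N_{\overline{C(x)}}(x)+[-\eta,\eta]^n.
\]
\end{definition}

Read coordinate by coordinate, this is the notion of \cite[Section 3]{WWB}, for both $\lambda_2>0$ and $\lambda_2=0$. The next statement combines \cite[Propositions 3.1 and 3.2]{WWB}.

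\begin{proposition}\label{prop:local}
A point $x\in\Omega$ is a local minimizer of \eqref{prob} if and only if it is a $0$-local minimizer.
\end{proposition}

\begin{proof}
If $y\in\Omega\setminus C(x)$ is close enough to $x$, then $P(y)-P(x)$ is at least the smallest positive number among $\lambda_1,\lambda_2$, so $F(y)>F(x)$. Hence $x$ is a local minimizer exactly when it minimizes $f$ locally on $C(x)$. By convexity and continuity, this means that $x$ minimizes $f$ on $\overline{C(x)}$.
\end{proof}

\section{Algorithm and its convergence analysis}

Given a time step $h>0$, a viscous coefficient $\gamma>0$ and a Hessian damping coefficient $\beta\ge0$, put
\[
a=\frac1{1+h\gamma},\qquad b=\frac{\beta h}{1+h\gamma},\qquad s=\frac{h^2}{1+h\gamma}.
\]
Algorithm \ref{alg} is \cite[Algorithm 1]{WWB}, with the subproblem written in the position variable. We assume throughout that
\begin{equation}\label{par}
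\gamma\ge hL+\max\Big\{\frac1h,\ 2\beta L-\frac3h\Big\},\quad\text{with strict inequality if }\beta>0.
\end{equation}
This follows from the condition $\gamma\ge\frac1h+(2\beta+h)L$ of \cite{WWB}, and is strictly weaker when $\beta>0$.

\begin{algorithm}[ht]
\caption{Extrapolated hard thresholding with Hessian-driven damping and dry friction}\label{alg}
\begin{algorithmic}[1]
\Require $x^{-1}=x^0\in\Omega$, $\epsilon\ge0$, and $h,\beta,\gamma$ satisfying \eqref{par}.
\For{$k=0,1,2,\dots$}
\State $v^k=a(x^k-x^{k-1})-b\big(\nabla f(x^k)-\nabla f(x^{k-1})\big)$
\State $y^k=x^k+v^k-s\nabla f(x^k)$
\State $x^{k+1}\in\arg\min_{x\in\Omega}\big\{sP(x)+s\epsilon\|x-x^k\|_1+\frac12\|x-y^k\|^2\big\}$
\EndFor
\end{algorithmic}
\end{algorithm}

We use the abbreviations
\[
d^k=x^k-x^{k-1},\quad \delta_k=\|d^k\|+\|d^{k+1}\|,\quad g^k=\nabla f(x^k),\quad \rho=\max\{a,bL-a\},\quad\sigma=1-2\rho-sL.
\]
Condition \eqref{par} says that $\sigma\ge0$, with $\sigma>0$ if $\beta>0$. In particular, $a\le\rho<\frac12$ and $bL<1$. Let $\psi=\frac a2\|\cdot\|^2-bf$. By \eqref{coco}, $\nabla\psi$ is Lipschitz with constant $|a-\frac{bL}2|+\frac{bL}2=\rho$. Therefore
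\begin{equation}\label{mom}
v^k=\nabla\psi(x^k)-\nabla\psi(x^{k-1}),\qquad\|v^k\|\le\rho\|d^k\|.
\end{equation}

A \emph{phase} is a maximal interval of indices $k\ge0$ on which $C(x^k)$ is constant. We denote the number of phases by $N$ and put $D=\sup_{j,k}\|x^j-x^k\|$. A \emph{run} is an interval $[p,q]$ with $p<q<\infty$ contained in a phase.

The first lemma refines the energy estimate of \cite{WWB} and counts the phases in the manner of \cite{Lu}. Let $\kappa=\sigma/2$ if $\sigma>0$, and $\kappa=a/12$ if $\sigma=0$. Let $\nu$ be the smallest positive number among $\lambda_1$, $\lambda_2$, $l_i^2/(2s)$ and $u_i^2/(2s)$, $1\le i\le n$.

\begin{lemma}\label{lem:energy}
Let $\epsilon\ge0$ and $E_k=sF(x^k)+\frac\rho2\|d^k\|^2$. Then $\{E_k\}$ is nonincreasing, $F(x^k)\le F(x^0)$, and
\begin{gather}
E_k-E_{k+1}\ge s\epsilon\|d^{k+1}\|_1+\tfrac12\|d^{k+1}\|^2\quad\text{if }C(x^k)=C(x^{k+1}),\label{desc}\\
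\epsilon\sum_k\|d^k\|_1\le\Delta,\qquad\sum_k\|d^k\|^2\le\frac{s\Delta}\kappa,\qquad N\le2+\Big(2+\frac1{2\kappa}\Big)\frac\Delta\nu.\label{sums}
\end{gather}
Moreover, for $k\ge1$, every entry $t$ of $x^k$ that carries a positive penalty satisfies
\begin{equation}\label{gap}
\tfrac12t^2+2s\epsilon|t|\ge s\nu.
\end{equation}
\end{lemma}

\begin{proof}
Let $\hat d^k_i=d^k_i$ if $x^k_i$ and $x^{k-1}_i$ are in the same class, and $\hat d_i^k=0$ otherwise. The subproblem is separable, and each of its one-dimensional objectives is $1$-strongly convex on every class. Comparing $x^{k+1}$ with $x^k$ coordinatewise gives
\[
sP(x^{k+1})+s\epsilon\|d^{k+1}\|_1+\tfrac12\|d^{k+1}\|^2-\ip{v^k-sg^k}{d^{k+1}}+\tfrac12\|\hat d^{k+1}\|^2\le sP(x^k).
\]
We insert $\ip{g^k}{d^{k+1}}\ge f(x^{k+1})-f(x^k)-\frac L2\|d^{k+1}\|^2$ and $\ip{v^k}{d^{k+1}}\le\frac\rho2(\|d^k\|^2+\|d^{k+1}\|^2)$, and obtain
\begin{equation}\label{en}
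E_k-E_{k+1}\ge s\epsilon\|d^{k+1}\|_1+\tfrac\sigma2\|d^{k+1}\|^2+\tfrac12\|\hat d^{k+1}\|^2.
\end{equation}
Since $E_0=sF(x^0)$ and $E_0-E_k\le s\Delta$, this proves the monotonicity claims, \eqref{desc}, the first bound in \eqref{sums}, and the second bound when $\sigma>0$.

If $\sigma=0$, then $\beta=0$, $\rho=a$ and $v^k=ad^k$. Hence $\frac a2\|d^{k+1}-d^k\|^2$ can be added to the right side of \eqref{en}. A coordinate cannot change class three times in a row in the same direction. So, for $k\ge1$, either $d_i^j=\hat d_i^j$ for some $j\in\{k,k+1,k+2\}$, or one of $d_i^{k+1},d_i^{k+2}$ has the sign opposite to that of $d_i^k$. In both cases
\[
|d_i^k|\le|d_i^{k+1}-d_i^k|+|d_i^{k+2}-d_i^{k+1}|+\max_{k\le j\le k+2}|\hat d_i^j|.
\]
Thus $\sum\|d^k\|^2\le6\sum\|d^{k+1}-d^k\|^2+9\sum\|\hat d^k\|^2\le12s\Delta/a$.

Now let $t=x_i^k$, $k\ge1$, carry the penalty $\lambda>0$, and put $y=y_i^{k-1}$. If $t\in\{l_i,u_i\}$, then \eqref{gap} holds by the definition of $\nu$. Otherwise first-order optimality gives $|t-y|\le s\epsilon$, and comparison of $t$ with $0$ gives
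\[
s\lambda\le s\epsilon|t|+\tfrac12y^2-\tfrac12(t-y)^2=s\epsilon|t|+\tfrac12t^2+t(y-t)\le\tfrac12t^2+2s\epsilon|t|.
\]
This proves \eqref{gap}. If a coordinate changes class between $x^{k-1}$ and $x^k$, one of its two values is penalized, and the other is zero or has the opposite sign. For $k\ge2$ it follows that $\frac12\|d^k\|^2+2s\epsilon\|d^k\|_1\ge s\nu$. Summing over these $k$ gives $(N-2)s\nu\le\frac{s\Delta}{2\kappa}+2s\Delta$.
\end{proof}

Next we compare the iterates with a reference point $z$, using
\[
V_k(z)=\tfrac12\|x^k-z\|^2-B_\psi(z,x^{k-1}),\qquad
H_k(z)=s\big(f(x^k)-f(z)\big)+\tfrac\rho2\|d^k\|^2-s\epsilon\|x^k-z\|_1.
\]
For $\beta=0$, $V_k$ is the quantity familiar from the analysis of inertial methods \cite{Alv}.

\begin{lemma}\label{lem:fejer}
For $k\ge0$, the point $x^{k+1}$ is an $(\epsilon+\delta_k/s)$-local minimizer. For all $z\in\overline{C(x^{k+1})}$,
\begin{gather}
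\ip{d^{k+1}-v^k}{x^{k+1}-z}+sB_f(z,x^k)+H_{k+1}(z)\le\tfrac{1-\rho}2\|d^{k+1}\|^2,\label{one}\\
V_{k+1}(z)-V_k(z)+H_{k+1}(z)\le\tfrac12\|d^k\|^2.\label{two}
\end{gather}
\end{lemma}

\begin{proof}
Let $C=C(x^{k+1})$. As $P$ is constant on $C$, the point $x^{k+1}$ minimizes the convex part of the subproblem on $C$, and hence on $\overline C$. So there is $\xi^k\in[-\epsilon,\epsilon]^n$ with
\begin{equation}\label{incl}
0\in d^{k+1}-v^k+sg^k+s\xi^k+\mathcal N_{\overline C}(x^{k+1}).
\end{equation}
By \eqref{coco}, \eqref{mom} and $sL\le1$, we have $\|d^{k+1}-s(g^{k+1}-g^k)-v^k\|\le\delta_k$. This gives the first claim.

Inclusion \eqref{incl} also gives $\ip{d^{k+1}-v^k+sg^k}{x^{k+1}-z}\le s\epsilon\|x^{k+1}-z\|_1$. Since
\[
\ip{g^k}{x^{k+1}-z}=f(x^{k+1})-f(z)+B_f(z,x^k)-B_f(x^{k+1},x^k)
\]
and $sL+\rho\le1-\rho$, we get \eqref{one}. By \eqref{three} and \eqref{mom}, the first term of \eqref{one} equals
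\[
V_{k+1}(z)-V_k(z)+\tfrac12\|d^{k+1}\|^2-\ip{v^k}{d^{k+1}}-B_\psi(x^k,x^{k-1}).
\]
This is at least $V_{k+1}(z)-V_k(z)+\frac{1-\rho}2\|d^{k+1}\|^2-\rho\|d^k\|^2$, and \eqref{two} follows.
\end{proof}

By \eqref{sums}, $D$ is finite whenever $\epsilon>0$. If $f$ is level bounded on $\Omega$, then for all $\epsilon\ge0$ it is at most the diameter of the bounded set $\{x\in\Omega:F(x)\le F(x^0)\}$. The next lemma also covers least squares on an unbounded box.

\begin{lemma}\label{lem:bounded}
If $f$ attains its infimum on the closure of every cell, then $D$ is bounded by a constant independent of $\epsilon\ge0$.
\end{lemma}

\begin{proof}
Fix one minimizer for each cell and put $R^2=s\Delta/\kappa$. Consider a phase that starts at $p$. Let $z$ be the minimizer chosen for its cell, and let $r_k=\|x^k-z\|$. Since $r_{k-1}^2\le(r_k+R)^2\le\frac32r_k^2+3R^2$,
\[
\tfrac18r_k^2-\tfrac34R^2\le V_k(z)\le\tfrac78r_k^2+\tfrac34R^2.
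\]
Let $j>p$ be the first index of the phase with $H_j(z)<0$, and $j=\infty$ if there is none. For $k<j$ in the phase, \eqref{two} gives $V_k(z)\le V_p(z)+\frac12R^2$, so $r_k\le3r_p+4R$. If $j<\infty$, then $\epsilon>0$ and $r_j\le3r_p+5R$. For $k\ge j$ in the phase, \eqref{desc} then gives
\[
s\epsilon\|x^k-x^j\|_1\le E_j-E_k\le s\big(f(x^j)-f(z)\big)+\tfrac\rho2\|d^j\|^2<s\epsilon\|x^j-z\|_1.
\]
Hence $r_k\le(1+\sqrt n)(3r_p+5R)$ throughout the phase. The step to the next phase has length at most $R$, and $N$ is bounded independently of $\epsilon$. Induction over the phases completes the proof.
\end{proof}

We now take a later iterate as the reference point. For a run $[p,q]$ and $p\le k\le q$, put
\[
G_k=\sum_{j=k+1}^q\|d^j\|^2,\qquad X_k=\sum_{j=k+1}^q\|d^j\|_1-\|x^q-x^k\|_1.
\]
By the triangle inequality, the excess length $X_k$ is nonnegative and nonincreasing in $k$.

\begin{lemma}\label{lem:key}
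Let $\epsilon\ge0$ and $c_0=6+3\beta/h$. Every run $[p,q]$ satisfies
\begin{gather}
\sum_{j=p+2}^q(j-p-2)\|d^j\|^2+2s\epsilon\sum_{k=p+1}^qX_k\le2\|x^q-x^p\|^2+2\|d^p\|^2+\|d^{p+1}\|^2\le5D^2,\label{key}\\
\|x^j-x^q\|\le\|x^p-x^q\|+c_0\delta_p\qquad(p\le j\le q).\label{sc}
\end{gather}
\end{lemma}

\begin{proof}
Take $z=x^q$ and write $r_k=\|x^k-z\|$ and $V_k=V_k(z)$. Summing \eqref{desc} gives the cancellation described in the introduction:
\begin{equation}\label{cancel}
H_k(z)\ge E_k-E_q-s\epsilon\|x^k-x^q\|_1\ge\tfrac12G_k+s\epsilon X_k\ge0\qquad(p\le k\le q).
\end{equation}
We sum \eqref{two} over $p\le k<q$, and use $2V_p\le r_p^2+\frac12r_{p-1}^2\le2r_p^2+\|d^p\|^2$ and $-2V_q\le\|d^q\|^2$. This gives
\[
\sum_{k=p+1}^q(G_k+2s\epsilon X_k)\le2r_p^2+\|d^p\|^2+\sum_{k=p}^q\|d^k\|^2.
\]
Since $\sum_{k=p+1}^qG_k=\sum_{j=p+2}^q(j-p-1)\|d^j\|^2$, we obtain \eqref{key}.

Put $w=\delta_p(r_p+\delta_p)$. Inequality \eqref{one} at $k=p$, together with \eqref{cancel}, gives
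\[
sB_f(z,x^p)+\tfrac12G_{p+1}\le\delta_pr_{p+1}+\tfrac12\delta_p^2\le\tfrac32w.
\]
Hence $G_p\le4w$ and $2bB_f(z,x^p)\le3(\beta/h)w$. Also $r_{p+1}^2\le r_p^2+2w$. Note that $2V_j=r_j^2-ar_{j-1}^2+2bB_f(z,x^{j-1})$. For $p<j\le q$, \eqref{two} and \eqref{cancel} therefore yield
\[
r_j^2-ar_{j-1}^2\le2V_j\le2V_{p+1}+G_p\le(1-a)r_p^2+c_0w.
\]
By induction, $r_j^2\le r_p^2+c_0w/(1-a)\le r_p^2+2c_0w\le(r_p+c_0\delta_p)^2$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $\{x^k\}$ be generated by Algorithm \ref{alg} with $\epsilon>0$, and let $\chi=\ln(\mathrm e+D/(s\epsilon))$. Then
\[
\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le\min\Big\{\frac\Delta\epsilon,\ ND\big(\sqrt n+9\sqrt\chi\big)\Big\}.
\]
If $\lambda_2>0$, then $n$ can be replaced by $\max_k\|x^k\|_0\le(F(x^0)-\inf_\Omega f)/\min\{\lambda_1,\lambda_2\}$.
\end{theorem}

\begin{proof}
The first bound follows from \eqref{sums}. For the second we may assume $D>0$. Put $K=\lceil D/(s\epsilon)\rceil$, so that $1+\ln K\le2\chi$. Let $[p,q]$ be a run. Its first two steps have length at most $D$ each. By \eqref{key} and the Cauchy--Schwarz inequality,
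\[
\sum_{j=p+1}^{\min\{q,p+K\}}\|d^j\|\le2D+\Big(5D^2\sum_{i=1}^K\frac1i\Big)^{1/2}\le2D+\sqrt{10\chi}\,D.
\]
If $q>p+K$, the monotonicity of $X_k$ and \eqref{key} give $2s\epsilon KX_{p+K}\le5D^2$. Hence
\[
\sum_{j=p+K+1}^q\|d^j\|\le\|x^q-x^{p+K}\|_1+X_{p+K}\le\sqrt n\,D+\tfrac52D.
\]
These estimates do not depend on $q$, so they apply to every phase, including the infinite one. A step between two phases has length at most $D$. The total length is thus at most $ND(\sqrt n+\frac{11}2+\sqrt{10\chi})$, which gives the claim because $\chi\ge1$.

The dimension entered only in the bound on $\|x^q-x^{p+K}\|_1$. If $\lambda_2>0$, the two points have the same support. Together with $F(x^k)\le F(x^0)$, this proves the last statement.
\end{proof}

For extremely small friction, $\chi$ can be traded for a constant depending on $n$. We need a version of the mean width argument of Manselli and Pucci \cite{MP} that tolerates additive errors. The use of Carath\'eodory's theorem follows \cite[Lemma 3.1]{DDD}.

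\begin{lemma}\label{lem:geo}
Let $\{z_0,\dots,z_M\}\subset\R^n$ have diameter at most $D$, and let $\eta_0,\dots,\eta_M\ge0$. If $\|z_j-z_i\|\le\|z_m-z_i\|+\eta_m$ whenever $m\le j\le i$, then
\[
\sum_{m<M}\|z_{m+1}-z_m\|\le24\sqrt n\,8^nD+12n\sum_{m<M}\eta_m.
\]
\end{lemma}

\begin{proof}
It suffices to bound the contribution of the indices $m$ with $r:=\|z_{m+1}-z_m\|>12n\eta_m$. Fix such an $m$ and put $y_j=z_j-z_m$ for $j>m$. From $r\le\|z_{m+1}-z_j\|+\|y_j\|\le2\|y_j\|+\eta_m$ we get $\|y_j\|\ge r/3\ge4n\eta_m$. For $m<j\le i$, squaring the hypothesis then gives $\ip{y_j}{y_i}\ge-\eta_m\|y_i\|$. So the unit vectors $\hat y_j=y_j/\|y_j\|$ have pairwise inner products at least $-\frac1{4n}$.

The point $w$ of least norm in their convex hull is a convex combination of at most $n+1$ of them. Hence $\|w\|^2\ge\frac1{n+1}-\frac1{4n}\ge\frac1{4n}$. With $\hat w=w/\|w\|$ and $t=1/(4\sqrt n)$, we have $\ip{\hat w}{\hat y_j}\ge\|w\|\ge2t$. The vectors $\hat y_j+t\hat w$ therefore have nonnegative pairwise inner products, and the cone $\mathcal K$ that they generate lies in $\mathcal K^*$. Let $A=\mathcal K^*\cap\mathbb B$. Lemma \ref{lem:moreau}(ii) gives $\mathbb B\subseteq A-A$, and Lemma \ref{lem:RS} gives $|A|\ge8^{-n}|2\mathbb B|$. Every $\theta\in\hat w+A\subseteq2\mathbb B$ satisfies $\ip\theta{\hat y_j}\ge2t-t=t$ for all $j>m$.

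The functions $\mu_m(\theta)=\min_{j\ge m}\ip\theta{z_j}$ are nondecreasing in $m$, and $\mu_M-\mu_0\le2D$ on $2\mathbb B$. For each index considered above, $\mu_{m+1}-\mu_m\ge tr/3$ on $\hat w+A$. Averaging over $2\mathbb B$ and summing shows that these indices contribute at most $6\cdot8^nD/t$.
\end{proof}

\begin{theorem}\label{th:unif}
There is an absolute constant $C_0$ such that, for every $\epsilon\ge0$, every bounded sequence generated by Algorithm \ref{alg} satisfies
\[
\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le C_0(1+\beta/h)^3\,9^nND.
\]
\end{theorem}

\begin{proof}
Let $[p,q]$ be a run and $K=2+\lceil(96nc_0)^2\rceil$. Put $k_m=p+mK$, and let $M$ be the largest integer with $k_M<q$. Write
\[
r_m=\|x^{k_{m+1}}-x^{k_m}\|,\qquad T=\sum_{m<M}r_m,\qquad S=\sum_{m\le M}\delta_{k_m}.
\]
For $m<M$, apply \eqref{key} to the run $[k_m,k_{m+1}+1]$ and keep only the last two terms of the first sum. This gives
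\[
\sqrt{K-2}\;\delta_{k_{m+1}}\le2(r_m+\delta_{k_m}+\delta_{k_{m+1}}).
\]
Summing and using $\delta_p\le2D$, we find $S\le2D+(2T+4S)/(96nc_0)$, and so $S\le4D+T/(24nc_0)$. By \eqref{sc}, Lemma \ref{lem:geo} applies with $z_m=x^{k_m}$ and $\eta_m=c_0\delta_{k_m}$. Therefore
\[
T\le24\sqrt n\,8^nD+12nc_0S\le24\sqrt n\,8^nD+48nc_0D+\tfrac12T.
\]
It follows that $T+c_0S=O(c_0\sqrt n\,8^nD)$ with an absolute constant.

By \eqref{sc} again, each step between $k_m$ and $k_{m+1}$ has length at most $2(r_m+c_0\delta_{k_m})$. At most $K$ steps of the run follow $k_M$. The length of the run is thus at most $2K(T+c_0S)+KD=O(c_0^3n^{5/2}8^nD)$. We conclude by summing over the phases and the steps between them.
\end{proof}

\begin{theorem}\label{th:conv}
Let $\epsilon\ge0$, and let $\{x^k\}$ be a bounded sequence generated by Algorithm \ref{alg}.
\begin{itemize}
\item[(i)] The sequence converges to an $\epsilon$-local minimizer. For $\epsilon=0$, the limit is a local minimizer of \eqref{prob}.
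\item[(ii)] For every $\eta>0$, some $x^k$ with $k\le N\big(4+7D/(s\eta)\big)$ is an $(\epsilon+\eta)$-local minimizer.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By Theorem \ref{th:unif}, $x^k\to x^\infty$ and $\delta_k\to0$. Let $C$ be the cell of the last phase. Penalized entries stay away from zero by \eqref{gap}, and the unpenalized class is closed. Hence $x^\infty\in C$. We pass to the limit in \eqref{incl} along a subsequence on which $\xi^k$ converges, using that $\mathcal N_{\overline C}$ has a closed graph. This shows that $x^\infty$ is an $\epsilon$-local minimizer. For $\epsilon=0$, apply Proposition \ref{prop:local}.

(ii) Let $[p,q]$ be a run with $q\ge p+3$ and $\delta_k>s\eta$ for $p\le k<q$. By \eqref{key},
\[
\tfrac12(q-p-3)^2s^2\eta^2\le\sum_{k=p+2}^{q-1}(k-p-2)\delta_k^2\le20D^2.
\]
So the run contains at most $4+7D/(s\eta)$ indices. If $K$ is the first index with $\delta_K\le s\eta$, splitting $\{0,\dots,K\}$ along the phases gives $K+1\le N(4+7D/(s\eta))$. By Lemma \ref{lem:fejer}, $x^{K+1}$ has the required property.
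\end{proof}

\begin{remark}
Under the hypothesis of Lemma \ref{lem:bounded}, the boundedness assumed in the last two theorems is automatic. For a fixed problem and starting point, the length is then bounded uniformly over $\epsilon\in[0,\infty)$. Taking $\eta=\epsilon>0$ shows that a $2\epsilon$-local minimizer, which is the stopping target in the experiments of \cite{WWB}, is reached in $O(1/\epsilon)$ iterations.
\end{remark}

\section{Errors and perturbations}

The perturbed method \cite[Algorithm 2]{WWB} replaces $y^k$ by $y^k+se^k$. Its finite length is proved in \cite[Theorem 5.1]{WWB} for errors $e^k\to0$. Our estimate holds for persistent errors below the friction level.

\begin{theorem}\label{th:err}
Let $\epsilon>0$ and $\|e^k\|_\infty\le\epsilon/2$ for all $k$. Then the perturbed sequence satisfies $F(x^k)\le F(x^0)$, $D<\infty$, $N\le2+(4+\frac1{2\kappa})\Delta/\nu$, and
\[
\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le7ND\big(\sqrt n+\sqrt\chi\big).
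\]
Its limit is an $(\epsilon+\liminf_k\|e^k\|_\infty)$-local minimizer.
\end{theorem}

\begin{proof}
Since $\ip{e^k}{d^{k+1}}\le\frac\epsilon2\|d^{k+1}\|_1$, inequality \eqref{en} and its refinement for $\sigma=0$ hold with $\epsilon/2$ in place of $\epsilon$. The proof of \eqref{gap} is unchanged. The first three claims follow as in Lemma \ref{lem:energy}.

Assume $D>0$. Let $[p,q]$ be a run and $z=x^q$. Inclusion \eqref{incl} holds with $\xi^k-e^k$ in place of $\xi^k$, so the right side of \eqref{two} increases by at most $\frac12s\epsilon\sqrt nD$. In place of \eqref{cancel} we have $2H_k(z)\ge G_k+s\epsilon X_k-s\epsilon\sqrt nD$. Put $K=\lceil D/(s\epsilon\sqrt n)\rceil$ and $J=\min\{q,p+K\}$. Summing over $p\le k<J$ and using $2V_p(z)-2V_J(z)\le2D^2$, we obtain
\[
\sum_{j=p+2}^J(j-p-2)\|d^j\|^2+s\epsilon\sum_{k=p+1}^JX_k\le4D^2+2Ks\epsilon\sqrt nD.
\]
If $K\ge2$, the right side is at most $8D^2$. As in Theorem \ref{th:main}, the steps up to $J$ then have total length at most $2D+4\sqrt\chi D$. This bound is trivial if $K=1$. If $q>J$, the same inequality gives $X_J\le6\sqrt nD$, so the remaining steps have total length at most $7\sqrt nD$. Adding the steps between phases proves the length bound. The limit is identified as in Theorem \ref{th:conv}(i), along a subsequence that realizes the lower limit.
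\end{proof}

\section{Worst-case examples}

Fix $L$, $\lambda_1$, $\lambda_2$ and parameters satisfying \eqref{par}, and let $\Omega=\R^n$. For $\epsilon\ge0$ and $D>0$, let $\Lambda=\Lambda(n,\epsilon,D)$ be the supremum of $D^{-1}\sum_k\|x^{k+1}-x^k\|$. The supremum is taken over all coercive convex $f$ with $L$-Lipschitz gradient and all sequences generated by Algorithm \ref{alg} that have one phase and diameter at most $D$. We define $\chi$ by \eqref{new}, with $\chi=\infty$ if $\epsilon=0$.

It suffices to construct examples for the iteration without penalty,
\begin{equation}\label{free}
d^{k+1}=\mathcal S(v^k-sg^k),\qquad\mathcal S(y)_i=\operatorname{sign}(y_i)\max\{|y_i|-s\epsilon,0\}.
\end{equation}
Indeed, translate $f$ and $x^0$ so that the bounded set $\{f\le f(x^0)+n\lambda_1\}$ lies in $(0,\infty)^n$. By Lemma \ref{lem:energy}, the iterates of Algorithm \ref{alg} stay in this open cell and satisfy $f(x^k)\le f(x^0)$. Each is a local, hence global, minimizer of the convex part of its subproblem. This is \eqref{free}.

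The first example uses widely separated time scales, as in the quadratic lower bound of \cite{GBR}, together with a linear term that offsets the friction.

\begin{proposition}\label{prop:sqrt}
For all $n$, $\epsilon$ and $D$, we have $\Lambda\ge\sqrt n$.
\end{proposition}

\begin{proof}
Let $f(x)=\sum_i(\epsilon x_i+\frac12\mu_ix_i^2)$ with $\mu_i=\theta^{2i}$, and let $x^0=(c,\dots,c)$ with $c=D/\sqrt n$. Take $\theta>0$ so small that $\mu_i\le L$, $b\mu_i\le a$ and $12s\mu_i\le1$ for all $i$. Write $t_k=x_i^k$ and $\mu=\mu_i$. As long as $0<t_k\le t_{k-1}$, \eqref{free} reads
\[
t_k-t_{k+1}=(a-b\mu)(t_{k-1}-t_k)+s\mu t_k.
\]
By induction, $s\mu t_k\le t_k-t_{k+1}\le4s\mu t_k$: the upper bound at $k-1$ implies $t_{k-1}-t_k\le6s\mu t_k$, and $0\le a-b\mu\le\frac12$. Hence
\[
c(1-4s\mu_i)^k\le x_i^k\le c(1-s\mu_i)^k.
\]
The sequence lies in $[0,c]^n$, which has diameter $D$. For $0\le j\le n$, let $k_j=\lceil\theta^{-2j-1}\rceil$. As $\theta\to0$, the first $j$ coordinates of $x^{k_j}$ tend to $0$ and the others tend to $c$. The length is therefore at least $nc-o(1)=\sqrt nD-o(1)$.
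\end{proof}

To show that the term $\sqrt\chi$ is needed, we make the algorithm follow a polygonal path that reuses its coordinates many times.

\begin{lemma}\label{lem:poly}
Let $m\ge1$ and $r\ge0$ be integers, and put $S=(34m)^r$. There are points $z_0,\dots,z_M\in\R^{1+mr}$ with $M\ge m^r$ whose edges $\zeta_j=z_j-z_{j-1}$ and weights $w_j=\max_i\ip{\zeta_j}{z_j-z_i}$ satisfy
\begin{equation}\label{poly}
\|\zeta_j\|\ge1,\qquad\ip{\zeta_j}{z_i-z_j}\ge1\quad(i>j),\qquad\sum_{j=1}^Mw_j\le S.
\end{equation}
These conditions imply $\sum_j\|\zeta_j\|^2\le S$ and $\|z_k-z_i\|^2\le2S$ for all $i,k$.
\end{lemma}

\begin{proof}
The last statement follows from $w_j\ge\|\zeta_j\|^2$ and $\|z_k-z_i\|^2\le2\sum_{j=i+1}^k\ip{\zeta_j}{z_j-z_i}$ for $i<k$.

For $r=0$, take one unit edge. Given a path for $r$, put $R=2\sqrt S$. Let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis of $\R^m$, and let $\mathbf e_{m+1}=0$. The new path starts at $(z_0,0)\in\R^{1+mr}\times\R^m$ and consists of $m$ blocks. The edges of block $i$ are, in order,
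\[
\text{(a) }\Big(\zeta_j,\frac{2w_j}R\mathbf e_i\Big),\ j=1,\dots,M;\qquad
\text{(b) }(z_0-z_M,R\mathbf e_i);\qquad
\text{(c) }\big(0,R(\mathbf e_i+\mathbf e_{i+1})\big).
\]
There are at least $mM$ edges, each of length at least $1$. The first component of every new vertex is an old vertex. The last $m$ coordinates, which we call heights, are nonnegative and nondecreasing along the path.

We check the second condition in \eqref{poly}. For an edge (a), it is inherited if the later vertex ends another edge (a) of the same block. At all other later vertices the $i$th height has grown by at least $R$, so the inner product is at least $-w_j+2w_j\ge1$. For the edge (b), it is at least $-2S+R^2\ge1$. For the edge (c) with $i<m$, height $i+1$ has grown by at least $2w_1/R$ at all later vertices, so the inner product is at least $2w_1\ge1$. The edge (c) with $i=m$ is the last edge.

At the ends of the edges (a), (b), (c), the $i$th height is at most $\frac32R$, $\frac52R$, $\frac72R$, respectively. At the end of (c), height $i+1$ equals $R$ if $i<m$. The new weights are therefore at most $4w_j$, $2S+\frac52R^2=12S$ and $\frac92R^2=18S$. Their sum over all blocks is at most $34mS$.
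\end{proof}

\begin{proposition}\label{prop:log}
Let $m,r\ge1$ be integers and $S=(34m)^r$. If $n\ge1+mr$ and $0\le\epsilon\le LD\mathrm e^{-5S}$, then $\Lambda\ge\frac1{16}(m/34)^{r/2}$.
\end{proposition}

\begin{proof}
We may assume $n=1+mr\le S$, since additional coordinates with loss $\frac L2x_i^2$ and initial value $0$ do not move under \eqref{free}. Replacing $(f,x^0,\epsilon)$ by $(c^2f(\cdot/c),cx^0,c\epsilon)$ multiplies the iterates of \eqref{free} by $c>0$ and preserves $L$. So we may also assume $D=8\sqrt S$.

\emph{Step 1: a subgradient curve.} Take the path of Lemma \ref{lem:poly} and let $\Pi$ be its convex hull. Put $\omega_0=1$ and
\[
\omega_j=\prod_{i=1}^j\frac1{1+\|\zeta_i\|^2},\qquad A_j(x)=\omega_j\big(1+\ip{\zeta_j}{z_j-x}\big),\qquad\phi=\max\{0,A_1,\dots,A_M\}+\tfrac12\operatorname{dist}(\cdot,\Pi).
\]
The function $\phi$ is convex and coercive. It is $1$-Lipschitz because $\omega_j\|\zeta_j\|\le\frac12$.

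We claim that $A_j(z_i)\le\omega_i$ for all $i,j$. Equality holds for $i\in\{j-1,j\}$. For $i>j$, \eqref{poly} gives $A_j(z_i)\le0$. For $i<j$, since all edges have length at least $1$,
\[
1+\ip{\zeta_j}{z_j-z_i}\le1+\|\zeta_j\|^2+\sum_{i<k<j}\|\zeta_j\|^2\|\zeta_k\|^2\le\frac{\omega_i}{\omega_j}.
\]
This proves the claim. Thus $\phi(z_i)=\omega_i$, and by convexity $\phi$ agrees with its affine minorant $A_j$ on $[z_{j-1},z_j]$. Let $Z(t)$ start at $z_0$ and traverse edge $j$ with velocity $\omega_j\zeta_j$. Then $-\dot Z\in\partial\phi(Z)$ almost everywhere. The total time $T=\sum_{j=1}^M\omega_j^{-1}$ satisfies $2\le T\le2/\omega_M\le2\mathrm e^S$.

\emph{Step 2: the iterates follow the curve.} Let $\tau=10^{-4}T^{-2}$, $f=L\tau\phi_\tau$ and $x^0=z_0$. By Lemma \ref{lem:moreau}(i), $f$ is convex and coercive, $\nabla f$ is $L$-Lipschitz, and $\|g^k\|\le L\tau$. Since $S\ge34$,
\[
\epsilon\sqrt n\le8LS\mathrm e^{-5S}\le10^{-8}L\mathrm e^{-4S}/16\le L\tau^2.
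\]
From \eqref{free} we get $\|d^{k+1}\|\le\rho\|d^k\|+sL\tau$, so $\|d^k\|\le\tau$ for all $k$. Also $d^{k+1}=v^k-sg^k-s\xi^k$ with $\|\xi^k\|\le L\tau^2$.

Put $\alpha=sL\tau/(1-a)\le\tau$. Let $U$ be the piecewise affine curve with $U(0)=z_0$ and
\[
\dot U=-\nabla\phi_\tau(x^k)-\xi^k/(L\tau)\quad\text{on }(k\alpha,(k+1)\alpha).
\]
Summing the recursion for $d^{k+1}$ gives
\[
(1-a)\big(x^k-U(k\alpha)\big)=-ad^k-b(g^{k-1}-g^0).
\]
Hence $\|x^k-U(k\alpha)\|\le5\tau$. As $\|\dot U\|\le2$, for $t\in[k\alpha,(k+1)\alpha]$ the point $U(t)$ lies within $7\tau$ of $x^k$, and within $8\tau$ of $\tilde x^k=x^k-\tau\nabla\phi_\tau(x^k)$. Monotonicity of $\partial\phi$ gives $\ip{\tilde x^k-Z}{\nabla\phi_\tau(x^k)+\dot Z}\ge0$. On $[0,T]$ we have $\|U-Z\|\le3T$, and therefore, almost everywhere,
\[
\frac{d}{dt}\,\frac12\|U-Z\|^2=-\ip{U-Z}{\nabla\phi_\tau(x^k)+\dot Z}-\frac{\ip{U-Z}{\xi^k}}{L\tau}\le16\tau+3T\tau\le19T\tau.
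\]
It follows that $\|x^{\lfloor t/\alpha\rfloor}-Z(t)\|\le\sqrt{38\tau}\,T+7\tau<\frac14$ on $[0,T]$.

\emph{Step 3: length and diameter.} The iterates pass within $\frac14$ of $z_0,\dots,z_M$ in this order. Their length is thus at least $M/2\ge m^r/2$. Moreover, $\phi(x^k)\le\phi_\tau(x^0)+\frac\tau2\le\frac32$, so $\operatorname{dist}(x^k,\Pi)\le3$. The diameter is at most $\sqrt{2S}+6\le D$, and hence $\Lambda\ge m^r/(16\sqrt S)$.
\end{proof}

\begin{theorem}\label{th:sharp}
The following statements hold, with positive constants independent of $n$, $\epsilon$ and $D$.
\begin{itemize}
\item[(i)] $\sqrt n\le\Lambda\le\sqrt n+9\sqrt\chi$. In particular, $\Lambda=(1+o(1))\sqrt n$ when $\chi=o(n)$.
\item[(ii)] For every integer $r\ge1$ there is $c_r$ such that $\Lambda\ge c_r(\sqrt n+\sqrt\chi)$ whenever $\chi\le n^r$.
\item[(iii)] There are $c,c'$ such that, for all $n\ge2$ and $\epsilon\ge0$,
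\[
c\min\{n,\ln(n+\chi)\}\le\ln\Lambda\le c'\min\{n,\ln(n+\chi)\}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Statement (i) follows from Theorem \ref{th:main} and Proposition \ref{prop:sqrt}. For the rest, choose $\chi_0$, depending only on $sL$, such that $\chi\ge\chi_0$ implies $\epsilon\le LD\mathrm e^{-\chi/2}$. For such $\chi$, Proposition \ref{prop:log} applies whenever
\begin{equation}\label{adm}
1+mr\le n\quad\text{and}\quad10(34m)^r\le\chi.
\end{equation}

(ii) Let $m=\lfloor\chi^{1/r}/(340r)\rfloor$. If $m=0$ or $\chi<\chi_0$, then $\chi$ is bounded in terms of $r$ and $sL$, and (i) suffices. Otherwise \eqref{adm} holds and $m\ge\chi^{1/r}/(680r)$. So $\Lambda$ is at least a constant multiple of $\sqrt\chi$, and we combine this with (i).

(iii) The upper bound follows from (i) and Theorem \ref{th:unif}. For the lower bound, take $m=136$. If $\chi\ge\chi_0$ and some $r\ge1$ satisfies \eqref{adm}, the largest such $r$ gives $\Lambda\ge2^r/16$. Otherwise $\min\{n,\ln\chi\}$ is bounded by a constant. In both cases $\min\{n,\ln\chi\}=O(1+\ln\Lambda)$. The claim follows because $\ln\Lambda\ge\frac12\ln n\ge\frac12\ln2$ and $\ln(n+\chi)\le2\ln n+\ln\chi$.
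\end{proof}

\section{Conclusion}

On each sign pattern, extrapolated hard thresholding with dry friction travels at most $\sqrt n+O(\sqrt{\ln(1/\epsilon)})$ times the diameter of its iterates, and the number of patterns visited is bounded independently of $\epsilon$. The coefficient of $\sqrt n$ is exact, and the order of the bound is optimal whenever $\ln(1/\epsilon)$ is at most polynomial in $n$. The estimate persists under errors below half the friction level. For level bounded losses and for least squares, the length also stays bounded as the friction vanishes, and at $\epsilon=0$ the whole sequence converges to a local minimizer. Two points are not settled here. The lower bounds use a single phase, so they do not show that the factor $N$ is necessary. When $\ln(1/\epsilon)$ exceeds every power of $n$, they determine only the order of $\ln\Lambda$.

\end{document}
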